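# EVERY PAIR COMPARED, TARGET STILL HIDDEN: SHARP LIMITS OF LEARNING FROM AGGREGATED PREFERENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can enough comparisons recover what is lost when responses are recorded only by class? We study a Bradley–Terry judge who compares independent representatives of classes. Each class has its own unknown reward law in a known interval of radius $h$, and any learning rule is allowed. An *anchor* is a class known to have a single reward. With $a\ge1$ anchors of distinct rewards and at least $2a+2$ distinct interval centers, the minimax KL-regularized regret from exact probabilities on all pairs is $\Theta(h^{2a+2})$ as $h\to0$. With no anchors and at least four distinct centers it is $\Theta(h^4)$, a rate that direct preference optimization (DPO) already attains. Comparisons between non-anchor classes therefore cannot improve the exponent that anchors provide. The lower bound survives an oracle temperature. It comes from two explicit environments whose pairwise probabilities agree exactly, for any number of classes. The construction also gives the exact exponent on connected chordal designs with an anchor, for almost every choice of centers. For a uniform reference and nondegenerate centers, we obtain the sharp rate from finitely many adaptively chosen labels. The barrier depends on using one judge: a second judge with a known irrational relative scale gives regret $O(h^{n/2+2})$ on $n$ distinct centers, with all pairs compared and no anchors. The exact exponent on nonchordal graphs remains open.

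## 1 INTRODUCTION

Knowing every pairwise probability need not reveal the best policy. Anonymous (2026) studies data in which a judge compares two responses but only their classes are stored. That paper measures how far population DPO falls from the class allocation of the optimal response-level policy. Its path and cycle rates assume one translated reward law shared by all classes. For class-dependent laws of radius $h$, its bounds give regret $O(h^4)$ on stars and dense graphs. It also shows that the true laws, if supplied, would remove the error, and it leaves open whether comparisons can supply them.

A count of parameters suggests that they can. The complete graph on $n$ classes provides $\binom n2$ numbers, while the first $k$ moments of all classes amount to only $kn$. One would expect many classes with different rewards to calibrate one another to high order.

The following example shows that they do not. Give a class a location $x\in(0,1/4)$, and let its exponentiated reward $X$ take the values

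$$
\Big(\frac x4,\ x,\ 4x\Big)\quad\text{with probabilities}\quad \frac17\,(4\pm x,\ 2\mp5x,\ 1\pm4x). \tag{1}
$$

Use the upper signs for all classes in one environment and the lower signs in the other. For any two locations, the win probability $\mathbb E[X'/(X+X')]$ is exactly the same in both environments (Lemma A.2). Yet at KL coefficient one, the optimal class masses relative to the reference are proportional to $\mathbb EX=x(1\pm45x/28)$. Adding classes or comparisons cannot separate these two answers.

**Anchors, separators, and judges.** Example (1) is the simplest case of a symmetry of the Bradley–Terry (BT) comparison probability. Theorem 1 constructs a version that fixes any $k$ prescribed single-reward classes and moves the other targets by order $h^{k+1}$. Theorem 2 turns it into a lower bound for all rules, on any graph in which $k$ classes separate a region from the anchors. Theorems 3 and 4 give matching upper bounds for anchor-based and chordal designs. Proposition 1 shows that on the complete graph our construction is, to leading order, the only ambiguity. Theorem 5 shows that a second judge removes it.

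These results determine how far the $O(h^4)$ bound can be improved at nondegenerate centers. With at most one anchor it cannot be improved at all. Each further anchor gains exactly a factor $h^2$. Proofs are given in Appendices A and B.

## 2 RELATED LITERATURE

**Aggregation and DPO.** DPO (Rafailov et al., 2023) fits the model of Bradley & Terry (1952) through a KL policy map. Our experiment and regret are those of Anonymous (2026). Its Theorem 4 is the closest statement. In a three-class family with two singleton classes and one symmetric two-point class, the target is identified, but every allowed DPO variant has regret of order at least $h^4$. That bound restricts the optimizer. Ours restrict only the data, and they hold for arbitrarily many classes.

**Nonidentification under heterogeneity.** Shirali et al. (2025), Procaccia et al. (2025), and Gölz et al. (2025) show that anonymous comparisons from heterogeneous annotators can hide which alternative is best. Nonidentification itself is therefore known. We determine its exact order at a prescribed arrangement of rewards, with independent representatives and arbitrarily small heterogeneity.

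**Anchors and design.** Fang et al. (2026) show that preferences alone do not identify a Gaussian reward model and that two anchor thresholds identify its mean and variance. Our laws are unrestricted, and we find the value of each anchor. For a single unknown class this is a classical moment problem for a Chebyshev system (Karlin & Studden, 1966). The new difficulty is to match all comparisons *between* unknown classes at once. Shah et al. (2016) and Han et al. (2026) treat statistical error and design in correctly specified models.

**Borrowed ideas.** Passing to the midpoint of two configurations with equal quadratic measurements is the averaging method of rigidity theory (Connelly & Whiteley, 2010). The linear equations in Section B.7 are those of Kalai's (1985) hyperconnectivity on the moment curve, studied by Crespo Ruiz & Santos (2023). The induction in Section B.5 is a form of trilateration. The lowest-order symmetry has a classical antecedent: for independent gamma variables with a common scale and shapes $u,v$, one has $\mathbb E[X/(X+X')]=u/(u+v)$. We know of no earlier exact construction with narrow finite supports and prescribed anchors.

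## 3 MAIN RESULTS

### 3.1 Experiment, target, and rules

There are $n\ge2$ classes with positive reference masses $\rho_i$. Fix centers $m_i\in[-M,M]$, a radius $0<h\le1$, and a set $A$ of $a$ anchors. Put $x_i=e^{m_i}$.

An *environment* assigns to each class a finite-support reward law on $[m_i-h,m_i+h]$. An anchor has reward exactly $m_i$. Write $\mathcal E(m,h)$ for the set of environments, $X_i$ for the exponentiated reward of a random representative of class $i$, and $\nu_i$ for its law. Representatives are independent. With $\sigma(t)=(1+e^{-t})^{-1}$, class $j$ beats class $i$ with probability

$$
Q_{ij}=\mathbb E\,\sigma(\log X_j-\log X_i)=\mathbb E\,\frac{X_j}{X_i+X_j}. \tag{2}
$$

Fix $\beta>0$, put $s=1/\beta$, and write $\mathsf S_\rho(v)_i\propto\rho_ie^{v_i}$. The target and the regret are

$$
f_i=\beta\log\mathbb EX_i^{s},\qquad p^{\mathrm F}=\mathsf S_\rho(f/\beta),\qquad \operatorname{Reg}(p)=\beta\,\mathrm{KL}(p\|p^{\mathrm F}). \tag{3}
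$$

A *rule* knows $m,h,A,\rho,\beta$ and a comparison graph $G$, and it may randomize. We consider three minimax values over $\mathcal E(m,h)$.

- For $\mathfrak R(G)$, the rule sees the exact $Q_{ij}$ on all edges and outputs a policy.
- For $\mathfrak R^{\mathsf{temp}}(G)$, it sees the same data and outputs a score $v$. It is charged $\inf_{\tau>0}\operatorname{Reg}(\mathsf S_\rho(v/\tau))$.
- For $\mathfrak R_N$, it adaptively chooses $N$ pairs from the complete graph $K_n$, sees one fresh label for each, and outputs a policy.

Regret is continuous on the simplex, so we may restrict attention to positive policies. In particular, $\mathfrak R^{\mathsf{temp}}(G)\le\mathfrak R(G)$. The temperature version covers DPO with any data-dependent weights, loss, or link correction, followed by an oracle temperature. It does not cover weights chosen with knowledge of the target.

**Table 1: Rates and scope.** The rates are for small $h$. The statements specify the required conditions on the centers.

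| Result | Design | Minimax regret |
|---|---|---|
| Theorem 2 | Any graph with a cut of size $k$ | $\Omega(h^{2k+2})$ |
| Corollary 1 | All pairs, $a$ anchors | $\Theta(h^{2\max\{a,1\}+2})$ |
| Theorem 3 | $N$ adaptive labels, $a\ge1$ | $\Theta(\min\{h^2,n/N\}+h^{2a+2})$ |
| Theorem 4 | Chordal, smallest cut size $k$ | $\Theta(h^{2k+2})$ |
| Theorem 5 | All pairs, two judges, no anchors | $O(h^{n/2+2})$ |

### 3.2 Identical comparisons with different targets

A *cut* of $G$ is a pair of disjoint nonempty sets $(S,T)$ such that $S$ contains no anchor and every neighbor of $S$ lies in $S\cup T$. Its size is $k=|T|$. If $0<a<n$, then $(A^c,A)$ is a cut of every graph. For a cut, define

$$
\Pi(x)=\prod_{l\in T}(x+x_l),\qquad
\Gamma_T(u)=\frac{\beta}{(k+1)!}\,x^{1-s}\,\Pi(-x)\,\big(x^s\Pi(x)\big)^{(k+1)}\Big|_{x=e^u}, \tag{4}
$$

and put $g_i=\Gamma_T(m_i)\mathbf 1\{i\in S\}$. At $\beta=1$ this is simply $\Gamma_T(u)=\prod_{l\in T}(x_l-e^u)$.

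**Theorem 1 (Exactly indistinguishable environments).** *Let $(S,T)$ be a cut of size $k$. There are two environments in $\mathcal E(m,h)$, with at most $k+2$ reward values per class, that have the same $Q_{ij}$ on every edge of $G$ and satisfy*

$$
\big\|f^+-f^--2\varepsilon h^{k+1}g\big\|_\infty\le Ch^{k+2}. \tag{5}
$$

*The constants $\varepsilon,C>0$ depend only on $k,M,\beta$.*

To see the mechanism, consider the differential operator $\mathcal D\phi(x)=x\,\Pi(-x)\,(\Pi\phi)^{(k+1)}(x)$. It kills constants, vanishes at each $x_l$ with $l\in T$, and satisfies

$$
\mathcal D_x\,\frac{y}{x+y}=(-1)^{k+1}(k+1)!\;\frac{x\,\Pi(-x)\;y\,\Pi(-y)}{(x+y)^{k+2}}. \tag{6}
$$

The right side is symmetric in $x$ and $y$. If all laws are perturbed along $\mathcal D$, the effects of the two classes in each comparison therefore cancel. This perturbation does not preserve positivity on a bounded support. Lemma A.2 replaces it by a divided difference on a geometric grid, with a base law chosen to keep the symmetry exact.

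The two environments can share their responses and their reference policy. Index the responses of class $i$ by pairs $(t,t')$ with conditional mass $\nu_i^+(t)\nu_i^-(t')$. Use reward $\log t$ in one environment and $\log t'$ in the other.

A shift in the target cannot be absorbed by normalization or temperature unless it is affine in $m$. We measure the remaining part by

$$
\gamma(S,T)=\inf_{t\in\mathbb R}\frac{\operatorname{sd}_\rho(g-tm)}{1+|t|}, \tag{7}
$$

where $\operatorname{sd}_\rho$ is standard deviation under $\rho$. This quantity is positive exactly when $g,m,\mathbf 1$ are linearly independent.

**Theorem 2 (Lower bound for every rule).** *For every graph and every cut of size $k$,*

$$
\mathfrak R(G)\ge\mathfrak R^{\mathsf{temp}}(G)\ge c\,h^{2k+2}\,\big(\gamma(S,T)-Ch\big)_+^2, \tag{8}
$$

*where $c,C>0$ depend only on $k,M,\beta$. If $S\cup T$ contains all classes and the centers take at least $2k+2$ distinct values, then $\gamma(S,T)>0$.*

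The number of classes enters (8) only through $\gamma$, which depends only on the centers in $T$ and on the $\rho$-distribution of centers inside and outside $S$. For example, $\gamma(A^c,A)$ stays bounded below if the anchor rewards are fixed and the other centers fill an interval evenly under a uniform reference.

### 3.3 Sharp rates

The matching rule uses only comparisons that involve an anchor. It approximates $x^s$ near each class by a linear combination of $1$ and the anchor win probabilities $x_l/(x+x_l)$.

**Theorem 3 (An optimal design).** *Suppose $a\ge1$ and the anchor rewards differ pairwise by at least $\Delta>0$.*

*(i) There is an explicit rule that compares each class with each anchor and uses neither $m$ nor $h$. Its regret is at most $Ch^{2a+2}$ with exact probabilities. Its expected regret is at most $C(h^{2a+2}+n/N)$ with $N\ge an$ labels. Here $C$ depends only on $a,M,\beta,\Delta$.*

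*(ii) Suppose also that $\rho$ is uniform, $n\ge2a+2$, and $\gamma(A^c,A)\ge\gamma_0>0$. For $N\ge an$ and $h\le h_0$,*

$$
\mathfrak R_N\asymp\min\{h^2,\,n/N\}+h^{2a+2}. \tag{9}
$$

*The constants and $h_0>0$ depend only on $a,M,\beta,\Delta,\gamma_0$.*

**Corollary 1 (The complete graph).** *Put $k=\max\{a,1\}$. Fix $\rho$, $\beta$, and centers that take at least $2k+2$ distinct values, with distinct anchor rewards. As $h\to0$,*

$$
\mathfrak R(K_n)\asymp\mathfrak R^{\mathsf{temp}}(K_n)\asymp h^{2k+2}. \tag{10}
$$

*For $a\le1$, DPO on a star attains this order.*

The three-class example of Anonymous (2026, Thm. 4) has two anchors. At $\beta=1$, its vector $g$ is nonzero only at the middle class, so $\gamma>0$. If the middle law is unrestricted, Theorems 2 and 3(i) give optimal regret $\Theta(h^6)$. This lies strictly between that paper's $h^4$ floor for DPO and the exact identification available within its symmetric family.

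Theorem 2 is also sharp on a class of sparse graphs. A graph is *chordal* if every cycle of length at least four has a chord.

**Theorem 4 (Chordal designs).** *Let $G$ be connected, with $n\ge3$ and $0<a<n$. Suppose that joining all pairs of anchors makes $G$ chordal. Let $k$ be the smallest size of a cut. For Lebesgue-almost every $m$, as $h\to0$,*

$$
\mathfrak R(G)\asymp\mathfrak R^{\mathsf{temp}}(G)\asymp h^{2k+2}. \tag{11}
$$

*The constants may depend on $G,m,\rho,\beta$.*

Examples include trees with one anchor, where $k=1$, and complete graphs, where $k=a$. Another is the band graph that joins $i$ and $j$ when $|i-j|\le k$, with the first $k$ classes as anchors. In the band graph, most classes are never compared with an anchor.

### 3.4 What the other comparisons determine

Comparisons between non-anchor classes do carry information. With a single extra reference class, they reduce the leading ambiguity in all $n-a$ unknown targets to one number.

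**Proposition 1 (One hidden direction).** *Suppose $a\ge1$ and the anchor rewards are distinct. Let $\star$ be a class whose center is at distance at least $\Delta$ from every anchor reward. Suppose every class is compared with $\star$ and with every anchor. Any two environments in $\mathcal E(m,h)$ with the same data satisfy*

$$
\max_i\big|f_i^+-f_i^--\theta\,\Gamma_A(m_i)\big|\le Ch^{a+2} \tag{12}
$$

*for some $|\theta|\le Ch^{a+1}$, where $C$ depends only on $a,M,\beta,\Delta$.*

By Theorem 1, further comparisons cannot determine this last number.

### 3.5 A second judge

The hidden directions are combinations of the functions $e^{jm}$ with $j$ an integer. A judge with a different scale has different hidden directions. This suggests a way around the barrier.

**Theorem 5 (Two scales without anchors).** *Suppose there are no anchors and all $n$ centers are distinct. For every pair, suppose the rule sees both $Q_{ij}$ and $\mathbb E\,\sigma(\lambda(\log X_j-\log X_i))$, where $\lambda>0$ is a known irrational number. Put $k=\lfloor(n+3)/4\rfloor$. As $h\to0$, the minimax regret is*

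$$
O(h^{2k+2})=O(h^{n/2+2}). \tag{13}
$$

*The constant may depend on $n,m,\lambda,\beta$.*

With one judge and no anchors, the exponent is four for every $n\ge4$. With two judges it grows at least linearly in $n$, as the parameter count in the introduction suggested.

## 4 DISCUSSION

With class-dependent laws and one BT judge, the number of anchors caps the accuracy of every learning rule. The known-law correction of Anonymous (2026, Lemma B.10) therefore uses information that the comparisons do not contain.

**What remains open on sparse graphs?** Theorem 2 applies to every graph, but we prove a matching bound only for chordal designs and for designs that compare each class with every anchor. We do not claim that the smallest cut determines the exponent in general. The constants in Theorem 4 depend on the graph, so they do not describe the accumulation of error along long paths.

**Scope.** The lower bounds hold at each nondegenerate center vector, but they are worst-case over the laws around those centers. They do not apply when the laws are known to be translates of one another. We do not optimize the dependence on the number of anchors. Theorem 5 concerns exact probabilities, and we do not claim that its exponent is sharp or that its constant is uniform in $n$.

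## A LEMMAS

In each proof, constants depend only on the parameters listed in the corresponding statement. All $X_i$ lie in a fixed compact subset of $(0,\infty)$, and $|X_i-x_i|\le Ch$. We use the standard fact that a nonzero combination of $K$ distinct real exponentials has at most $K-1$ real zeros.

For finitely supported signed measures on $(0,\infty)$, put

$$
\mathsf W(\mu,\mu')=\iint\frac{y}{t+y}\,\mu(dt)\,\mu'(dy).
$$

**Lemma A.1 (Midpoint identity).** *For two environments, put $\kappa_i=(\nu_i^++\nu_i^-)/2$ and $\xi_i=(\nu_i^+-\nu_i^-)/2$. Then*

$$
Q_{ij}^+-Q_{ij}^-=2\{\mathsf W(\xi_i,\kappa_j)-\mathsf W(\xi_j,\kappa_i)\}. \tag{14}
$$

*Proof.* Expand $Q^\pm_{ij}=\mathsf W(\kappa_i\pm\xi_i,\kappa_j\pm\xi_j)$. The difference is $2\{\mathsf W(\xi_i,\kappa_j)+\mathsf W(\kappa_i,\xi_j)\}$. The sum $\mathsf W(\mu,\mu')+\mathsf W(\mu',\mu)$ is the product of the two total masses, and $\xi_j$ has mass zero. Hence $\mathsf W(\kappa_i,\xi_j)=-\mathsf W(\xi_j,\kappa_i)$. ∎

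**Lemma A.2 (An exact discrete symmetry).** *Let $\Pi$ be a real polynomial of degree $k\ge1$, and let $q>1$. Let $U$ be the set of $k+2$ numbers from $-(k+1)/2$ to $(k+1)/2$ in unit steps. Let $w$ be the probability vector on $U$ with $w_u\propto q^{(k+2)u/2}$. Call $x>0$ admissible if the numbers $\Pi(-xq^u)$, $u\in U$, are all positive or all negative. For such $x$, define*

$$
b(x)=\Big(\sum_u\frac{w_u}{xq^u\,\Pi(-xq^u)}\Big)^{-1},\qquad
\kappa_x=b(x)\sum_u\frac{w_u}{xq^u\,\Pi(-xq^u)}\,\delta_{xq^u},
$$

$$
\zeta_x=b(x)\sum_u\frac{\Pi(xq^u)}{\prod_{v\ne u}(xq^u-xq^v)}\,\delta_{xq^u}.
$$

*Then $\kappa_x$ is a probability measure and $\zeta_x$ has mass zero. Moreover:*

*(i) $\mathsf W(\zeta_x,\delta_z)=0$ for every $z>0$ with $\Pi(-z)=0$.*

*(ii) $\mathsf W(\zeta_x,\kappa_y)=\mathsf W(\zeta_y,\kappa_x)$ for all admissible $x,y$.*

*Proof.* Admissibility makes the masses of $\kappa_x$ positive, and they sum to one by the choice of $b(x)$.

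The integral $\int\phi\,d\zeta_x$ equals $b(x)$ times the divided difference of $\Pi\phi$, of order $k+1$, at the nodes $xq^u$. This divided difference kills polynomials of degree at most $k$. Taking $\phi=1$ shows that $\zeta_x$ has mass zero.

The functions $\Pi(t)/(t+z)$ and $\Pi(-z)/(t+z)$ differ by a polynomial in $t$ of degree $k-1$. The divided difference of $1/(t+z)$ is $(-1)^{k+1}/\prod_u(xq^u+z)$. Therefore

$$
\mathsf W(\zeta_x,\delta_z)=(-1)^{k+1}\,b(x)\,\frac{z\,\Pi(-z)}{\prod_u(xq^u+z)}. \tag{15}
$$

This proves (i). When (15) is integrated against $\kappa_y$, the factor $z\Pi(-z)$ cancels:

$$
\mathsf W(\zeta_x,\kappa_y)=(-1)^{k+1}\,b(x)\,b(y)\sum_v\frac{w_v}{\prod_u(xq^u+yq^v)}. \tag{16}
$$

Write $xq^u+yq^v=q^{u+v}(yq^{-u}+xq^{-v})$. Since $U=-U$,

$$
\prod_u(xq^u+yq^v)=q^{(k+2)v}\prod_u(yq^u+xq^{-v}).
$$

Also $w_vq^{-(k+2)v}=w_{-v}$. Thus the term with index $v$ in (16) equals $w_{-v}/\prod_u(yq^u+xq^{-v})$. Replacing $v$ by $-v$ gives (16) with $x$ and $y$ exchanged. ∎

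For $\Pi(t)=t$ and $q=4$, the measure $\kappa_x$ has masses $(4,2,1)/7$, and $\zeta_x$ is a fixed multiple of $x(1,-5,4)$. Lemmas A.1 and A.2 thus verify example (1).

**Lemma A.3 (Regret and score error).** *Suppose $\|f\|_\infty\le B$, and put $p=\mathsf S_\rho(v/\beta)$. The following hold with constants depending only on $B,\beta$.*

*(i) If $\|v\|_\infty\le B$, then $\operatorname{Reg}(p)\le C\operatorname{Var}_\rho(v-f)$.*

*(ii) For every $v$, there is a scalar $\eta$ such that $\operatorname{Reg}(p)\ge c\,\mathbb E_\rho\min\{1,(v-f-\eta)^2\}$.*

*Proof.* Put $p_t=\mathsf S_\rho(((1-t)v+tf)/\beta)$. Taylor's formula for the log-partition function gives

$$
\operatorname{Reg}(p)=\frac1\beta\int_0^1(1-t)\operatorname{Var}_{p_t}(v-f)\,dt.
$$

In case (i), $p_t\le e^{2B/\beta}\rho$ coordinatewise. Each variance is then at most $e^{2B/\beta}\operatorname{Var}_\rho(v-f)$.

For (ii), choose $\eta$ so that $p_i/p^{\mathrm F}_i=e^{(v_i-f_i-\eta)/\beta}$. The Hellinger bound gives

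$$
\mathrm{KL}(p\|p^{\mathrm F})\ge\sum_ip_i^{\mathrm F}\big(e^{(v_i-f_i-\eta)/(2\beta)}-1\big)^2.
$$

Now use $p^{\mathrm F}\ge e^{-2B/\beta}\rho$ and $|e^{u/(2\beta)}-1|\ge c\min\{1,|u|\}$. ∎

## B PROOFS OF THE MAIN RESULTS

### B.1 Proof of Theorem 1

Apply Lemma A.2 with $\Pi$ from (4) and $q=e^{h/(k+1)}$. Assign laws as follows.

- A class $i\notin S$ has law $\delta_{x_i}$ in both environments. This includes all anchors and all classes in $T$.
- A class $i\in S$ with $|m_i-m_l|\le h$ for some $l\in T$ has law $\delta_{x_l}$ in both environments, for one such $l$.
- Every other class in $S$ is called *active* and has law

$$
\nu_i^\pm=\kappa_{x_i}\pm\varepsilon h^{k+1}\zeta_{x_i}. \tag{17}
$$

**The laws are valid.** Let $i$ be active. Its log-nodes lie within $h/2$ of $m_i$, while $|m_i-m_l|>h$ for every $l\in T$. Each factor $x_l-x_iq^u$ therefore has a sign independent of $u$, and its absolute value is within constant factors of $|m_i-m_l|$. Thus $x_i$ is admissible, and the numbers $x_iq^u\Pi(-x_iq^u)$ have bounded ratios.

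The number $b(x_i)$ is a weighted harmonic mean of these numbers, so it lies between the smallest and the largest. Since also $w_u\ge c$, every mass of $\kappa_{x_i}$ is bounded below by a constant, and

$$
b(x_i)=x_i\Pi(-x_i)+O(h). \tag{18}
$$

The nodes are at least $ch$ apart, so every mass of $\zeta_{x_i}$ is $O(h^{-k-1})$ in absolute value. For a small enough constant $\varepsilon$, we obtain $\varepsilon h^{k+1}|\zeta_{x_i}|\le\kappa_{x_i}/2$. Both measures in (17) are then probability laws with the required support.

**The comparisons agree.** An edge with no active endpoint has the same two laws in both environments. If both endpoints are active, (14) vanishes by Lemma A.2(ii). If exactly one is active, the other lies in $S\cup T$ and has law $\delta_{x_l}$ for some $l\in T$. Then (14) vanishes by Lemma A.2(i).

**The targets differ.** Let $i$ be active. The mean value theorem for divided differences and (18) give

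$$
\int t^s\,d\zeta_{x_i}=x_i\Pi(-x_i)\,\frac{(t^s\Pi)^{(k+1)}(x_i)}{(k+1)!}+O(h),\qquad
\int t^s\,d\kappa_{x_i}=x_i^s+O(h).
$$

Put $u=\varepsilon h^{k+1}\int t^s\,d\zeta_{x_i}\big/\int t^s\,d\kappa_{x_i}$. Then $|u|\le1/2$ and $\beta u=\varepsilon h^{k+1}\{\Gamma_T(m_i)+O(h)\}$. Hence

$$
f_i^+-f_i^-=\beta\log\frac{1+u}{1-u}=2\varepsilon h^{k+1}\Gamma_T(m_i)+O(h^{k+2}).
$$

For an inactive class in $S$, the difference is zero, and $\Gamma_T(m_i)=O(h)$ because $\Gamma_T$ vanishes at the centers in $T$. Outside $S$, both the difference and $g_i$ are zero. This proves (5). ∎

### B.2 Proof of Theorem 2

A rule has the same output distribution in the two environments of Theorem 1. Fix an output $v$ and any two temperatures $\tau^\pm$. Let $R$ be the sum of the two regrets, and put $v^\pm=\beta v/\tau^\pm$.

Exchanging the environments replaces $g$ by $-g$ and leaves $\gamma$ unchanged. We may therefore assume $v^-=\theta v^+$ with $0<\theta\le1$. Take $\eta^\pm$ from Lemma A.3(ii) and put $\eta=\eta^--\theta\eta^+$. Then

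$$
\theta f^+-f^--\eta=(v^--f^--\eta^-)-\theta(v^+-f^+-\eta^+).
$$

It follows that $\mathbb E_\rho\min\{1,(\theta f^+-f^--\eta)^2\}\le CR$.

The vector $\theta f^+-f^-$ is bounded by $2M+2$. Moving $\eta$ to the nearest point of $[-2M-2,2M+2]$ can only decrease the left side. The truncation at one then costs at most a constant factor, so

$$
\operatorname{Var}_\rho(\theta f^+-f^-)\le CR. \tag{19}
$$

Write $1-\theta=2\varepsilon h^{k+1}t$ with $t\ge0$. We have $\theta f^+-f^-=(f^+-f^-)-(1-\theta)f^+$ and $\|f^+-m\|_\infty\le h$. By (5) and (7),

$$
\operatorname{sd}_\rho(\theta f^+-f^-)\ge2\varepsilon h^{k+1}\{\operatorname{sd}_\rho(g-tm)-C(1+t)h\}
\ge2\varepsilon h^{k+1}(1+t)(\gamma-Ch).
$$

Combine this with (19), take the infimum over both temperatures, and average over the rule's randomness. This proves (8).

For the last assertion, write $\Pi(x)=\sum_{j=0}^k\pi_jx^j$. Equation (4) becomes

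$$
\Gamma_T(u)=\frac{\beta}{(k+1)!}\,\Pi(-e^u)\sum_{j=0}^k\pi_j\,(s+j)(s+j-1)\cdots(s+j-k)\,e^{(j-k)u}.
$$

This is a combination of $e^{ju}$ for $-k\le j\le k$. The coefficient of $e^{ku}$ is nonzero because $s>0$. Thus $\Gamma_T''$ is a nonzero combination of at most $2k$ exponentials and has at most $2k-1$ zeros. By Rolle's theorem, $\Gamma_T$ agrees with any affine function at no more than $2k+1$ points.

If $S\cup T$ contains all classes, then $g_i=\Gamma_T(m_i)$ for every $i$. With $2k+2$ distinct centers, $g,m,\mathbf 1$ are therefore linearly independent. ∎

### B.3 Proof of Theorem 3

**The rule with exact probabilities.** Number the anchors $1,\dots,a$ and set $Q_{ll}=1/2$. Subtracting the reward of anchor $1$ from all rewards changes neither the data nor the target policy. We may therefore assume $x_1=1$, with all rewards in $[-B,B]$ for $B=2M+1$.

The anchor values are $x_l=Q_{1l}/(1-Q_{1l})$. They determine $\Pi(t)=\prod_{l\le a}(t+x_l)$. For a class $i$, put $t_i=1/Q_{i1}-1$. Since $Q_{i1}=\mathbb E(1+X_i)^{-1}$, the number $t_i$ lies between the smallest and largest values of $X_i$. Hence $|X_i-t_i|\le Ch$.

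Let $P_i$ be the Taylor polynomial of degree $a$ of $t^s\Pi(t)$ at $t_i$. The anchor values are distinct, so there is a partial fraction expansion

$$
\frac{P_i(t)}{\Pi(t)}=\alpha_{i0}+\sum_{l=1}^a\alpha_{il}\,\frac{x_l}{t+x_l}.
$$

Define $Z_i=\alpha_{i0}+\sum_l\alpha_{il}Q_{il}$. Then $Z_i=\mathbb E[P_i(X_i)/\Pi(X_i)]$, and Taylor's theorem gives

$$
|Z_i-\mathbb EX_i^s|\le Ch^{a+1}.
$$

Clip $Z_i$ to $[e^{-B/\beta},e^{B/\beta}]$, put $v_i=\beta\log Z_i$, and output $\mathsf S_\rho(v/\beta)$. Then $\|v-f\|_\infty\le Ch^{a+1}$, and Lemma A.3(i) gives the first bound.

**The rule with labels.** The number $Z_i$ is a fixed function of the vector $(Q_{il},Q_{1l})_{l\le a}$. This vector lies in the compact set $\mathcal K$ where all entries belong to $[\sigma(-2B),\sigma(2B)]$, where $Q_{11}=1/2$, and where the logits of the $Q_{1l}$ are $\Delta$-separated. The function is smooth on a neighborhood of $\mathcal K$, so it is Lipschitz on $\mathcal K$.

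Give each class–anchor pair $\lfloor N/(an)\rfloor$ labels. For each $i$, replace the empirical vector by a nearest point of $\mathcal K$, which at most doubles its Euclidean error. Then apply the rule above. We obtain $\mathbb E(v_i-f_i)^2\le C(h^{2a+2}+n/N)$. Lemma A.3(i) completes part (i).

**Part (ii): upper bound.** The score $v=m$ has regret $O(h^2)$. Choosing the better of this rule and the rule in part (i) gives the upper bound in (9).

**Part (ii): lower bound.** Labels can be simulated from exact probabilities. Theorem 2 therefore gives $\mathfrak R_N\ge ch^{2a+2}$ for $h\le h_0$.

The other term follows from Assouad's method (Tsybakov, 2009, Sec. 2.7). Choose $L=\lfloor(n-a)/2\rfloor\ge n/4$ disjoint pairs $(i_p,j_p)$ of non-anchor classes. Put $\delta^2=\min\{h^2,n/(32N)\}$. For $\omega\in\{\pm1\}^L$, give pair $p$ the deterministic rewards $m_{i_p}+\omega_p\delta$ and $m_{j_p}-\omega_p\delta$. Every other class has the deterministic reward $m_i$.

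Flipping $\omega_p$ affects only labels that involve pair $p$. It changes their logits by at most $4\delta$, and hence costs at most $2\delta^2$ in KL divergence per label. Each label involves at most two pairs. By the chain rule, the KL divergence between the transcript laws before and after a flip, averaged over $\omega$ and $p$, is at most $4\delta^2N/L\le1/2$.

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. Under a uniform $\omega$, every estimator therefore gets at least $L/4$ signs wrong in expectation.

Given an output $\mathsf S_\rho(v/\beta)$, estimate $\omega_p$ by the sign of $(v_{i_p}-v_{j_p})-(m_{i_p}-m_{j_p})$. If this is wrong, the two coordinates of $v-f$ differ by at least $2\delta$. For any $\eta$, one of them is then at distance at least $\delta$ from $\eta$. Lemma A.3(ii) gives expected regret at least $c(L/4)\delta^2/n\ge c'\min\{h^2,n/N\}$. ∎

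### B.4 Proof of Corollary 1

For $a\ge1$, apply Theorem 2 to the cut $(A^c,A)$ and use Theorem 3(i). For $a=0$, apply Theorem 2 with $T$ any single class and $S$ its complement.

It remains to bound DPO on a star centered at class $1$. Let $\bar m_i$ be the mean reward of class $i$. Second-order Taylor expansion gives $f_i=\bar m_i+O(h^2)$ and $Q_{1i}=\sigma(\bar m_i-\bar m_1)+O(h^2)$. DPO fits a tree exactly, so its score is $v_i=\operatorname{logit}Q_{1i}=f_i-f_1+O(h^2)$. At temperature $\beta$, Lemma A.3(i) gives regret $O(h^4)$. ∎

### B.5 Proof of Theorem 4

**Lower bound.** Fix a smallest cut $(S,T)$. Choose $i\in S$, $j\in T$, and a third class $l$. On these three classes, the determinant of $(\mathbf 1,m,g)$ is, up to sign,

$$
g_i(m_l-m_j)-g_l(m_i-m_j).
$$

This is an analytic function of $m$. It is not identically zero, because $g_i=\Gamma_T(m_i)$ is not affine in $m_i$, while $g_l$ does not depend on $m_i$. Thus $\gamma(S,T)>0$ for almost every $m$, and Theorem 2 applies.

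**An ordering of the classes.** Let $G'$ be $G$ with all anchors joined. A vertex is simplicial if its neighbors form a clique. A chordal graph is either complete or has two nonadjacent simplicial vertices (Dirac, 1961). Since $A$ is a clique, we can repeatedly delete a simplicial vertex outside $A$. Reversing the deletions gives an ordering that starts with $A$, in which the earlier neighbors of each vertex form a clique.

Let $i$ be a non-anchor class, with set of earlier neighbors $T_i$. We claim that the component $S_i$ of $i$ in $G'-T_i$ contains no vertex earlier than $i$. Otherwise, take a shortest path in $G'-T_i$ from $i$ to an earlier vertex. It has interior vertices, and all of them are later than $i$. The two path neighbors of the latest interior vertex are adjacent. This shortens the path, a contradiction.

Thus $S_i$ contains no anchor. Connectivity makes $T_i$ nonempty, so $(S_i,T_i)$ is a cut and $|T_i|\ge k$.

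**Upper bound.** Assume the centers are distinct. Take two environments with the same data, and define $\kappa_i,\xi_i$ as in Lemma A.1. We prove by induction along the ordering that

$$
\mu_{il}:=\int(t-x_i)^l\,d\xi_i=O(h^{k+1}),\qquad1\le l\le k. \tag{20}
$$

By Taylor's theorem, (20) implies $\int\phi\,d\xi_i=O(h^{k+1})$ for every $\phi$ with $k+1$ bounded derivatives.

For anchors, $\xi_i=0$. For a non-anchor class $i$, choose $k$ earlier neighbors $j$, and put $\phi_j(t)=\int y/(t+y)\,\kappa_j(dy)$. Lemma A.1 and the induction hypothesis give

$$
\int\phi_j\,d\xi_i=\mathsf W(\xi_j,\kappa_i)=O(h^{k+1}).
$$

Expanding $\phi_j$ at $x_i$ yields

$$
\sum_{l=1}^k\Big\{\frac{(-1)^lx_j}{(x_i+x_j)^{l+1}}+O(h)\Big\}\,\mu_{il}=O(h^{k+1}).
$$

At $h=0$, the coefficient matrix is a Vandermonde matrix in the distinct numbers $-1/(x_i+x_j)$, with rows multiplied by nonzero factors. Its inverse therefore stays bounded for small $h$. This proves (20).

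Taking $\phi(t)=t^s$ gives $\|f^+-f^-\|_\infty=O(h^{k+1})$. A rule that outputs the target of any environment consistent with the data has regret $O(h^{2k+2})$ by Lemma A.3(i). ∎

### B.6 Proof of Proposition 1

Take $T=A$ in (4), and define $\kappa_i,\xi_i$ as in Lemma A.1. Agreement on the anchor comparisons means that $\xi_i$ kills $1$ and each $x_l/(t+x_l)$. These functions span all $P/\Pi$ with $\deg P\le a$.

Put $e_i=\int(t-x_i)^{a+1}\Pi(t)^{-1}\,d\xi_i$, so that $e_i=O(h^{a+1})$. For smooth $\phi$, expanding $\Pi\phi$ at $x_i$ gives

$$
\int\phi\,d\xi_i=e_i\,\frac{(\Pi\phi)^{(a+1)}(x_i)}{(a+1)!}+O(h^{a+2}). \tag{21}
$$

Take $\phi(t)=y/(t+y)$, use (6), and average over $y\sim\kappa_j$. The result is

$$
\mathsf W(\xi_i,\kappa_j)=(-1)^{a+1}\,\frac{e_i\,x_j\Pi(-x_j)}{(x_i+x_j)^{a+2}}+O(h^{a+2}).
$$

Lemma A.1 on the edge $\{i,\star\}$ now gives

$$
e_i\,x_\star\Pi(-x_\star)=e_\star\,x_i\Pi(-x_i)+O(h^{a+2}).
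$$

Since $|\Pi(-x_\star)|\ge c$, the number $\theta=2e_\star/(x_\star\Pi(-x_\star))$ is $O(h^{a+1})$. It satisfies $2e_i=\theta x_i\Pi(-x_i)+O(h^{a+2})$ for every $i$.

Finally, $f_i^+-f_i^-=2\beta x_i^{-s}\int t^s\,d\xi_i+O(h^{a+2})$. Applying (21) with $\phi(t)=t^s$ proves (12). ∎

### B.7 Proof of Theorem 5

Take two environments with the same data for both judges. In this proof, regard $\kappa_i$ and $\xi_i$ as measures on rewards, and let $R_i\sim\kappa_i$ be independent. Lemma A.1 holds for each judge, since its proof uses only $\sigma(t)+\sigma(-t)=1$.

**Reduction to a linear system.** There are unique numbers $b_{i1},\dots,b_{ik}$ such that

$$
\int\phi\,d\xi_i=\sum_{l=1}^kb_{il}\,\mathbb E\phi^{(l)}(R_i)
$$

for all polynomials $\phi$ of degree at most $k$. Indeed, testing on $(r-m_i)^j$ for $j=1,\dots,k$ gives a triangular system with diagonal entries $j!$. The same system shows $b_{il}=O(h^l)$.

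For smooth $\phi$, the $l$th derivative of its degree-$k$ Taylor remainder is $O(h^{k+1-l})$ on the support. Hence

$$
\int\phi\,d\xi_i=\sum_{l=1}^kb_{il}\,\mathbb E\phi^{(l)}(R_i)+O(h^{k+1}). \tag{22}
$$

By Lemma A.1, for every pair $i,j$ and each scale $\vartheta\in\{1,\lambda\}$,

$$
\sum_{l=1}^k(-\vartheta)^l\Big\{b_{il}\,\mathbb E\sigma^{(l)}\big(\vartheta(R_j-R_i)\big)-b_{jl}\,\mathbb E\sigma^{(l)}\big(\vartheta(R_i-R_j)\big)\Big\}=O(h^{k+1}). \tag{23}
$$

Write the left sides as $L_\kappa b$. Let $L_0$ be the same linear map with each $R_i$ replaced by $m_i$. Then $L_\kappa=L_0+O(h)$.

Let $\mathcal N$ be the space of arrays with $b_{il}$ independent of $i$ and zero for even $l$. For odd $l$, the function $\sigma^{(l)}$ is even. Thus $\mathcal N$ lies in the kernel of both $L_\kappa$ and $L_0$.

**The kernel of $L_0$ is exactly $\mathcal N$.** Suppose $L_0b=0$. By induction, $\sigma^{(l)}=\sigma'\,P_l(\sigma)$ for a polynomial $P_l$ of degree exactly $l-1$. The forms

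$$
H_l(x,y)=(x+y)^{k-1}P_l\Big(\frac y{x+y}\Big),\qquad1\le l\le k,
$$

are therefore a basis of the homogeneous polynomials of degree $k-1$.

Put $\ell_i(y)=\sum_l(-1)^lb_{il}H_l(x_i,y)$. Divide the equation for $\vartheta=1$ by $\sigma'(m_j-m_i)$ and multiply it by $(x_i+x_j)^{k-1}$. It becomes

$$
\ell_i(x_j)=\ell_j(x_i)\qquad\text{for all }i,j.
$$

Let $\Lambda_1,\dots,\Lambda_k$ be the Lagrange basis at $x_1,\dots,x_k$. Since $\deg\ell_i\le k-1$,

$$
\ell_i(y)=\sum_{j\le k}\ell_j(x_i)\,\Lambda_j(y).
$$

The coefficient of $y^p$ in $\ell_i$ is thus a polynomial in $x_i$ of degree at most $k-1$, with coefficients independent of $i$. By homogeneity, it also equals $x_i^{k-1-p}$ times the $p$th coordinate of a fixed invertible linear transform of $(b_{il})_l$. Inverting this transform shows that, for each $l$,

$$
b_{il}=\sum_{|j|\le k-1}u_{lj}\,e^{jm_i}\qquad\text{for all }i.
$$

The same argument with rewards multiplied by $\lambda$ gives $b_{il}=\sum_{|j|\le k-1}u'_{lj}e^{j\lambda m_i}$.

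The difference of the two expressions is a combination of at most $4k-3$ exponentials. It vanishes at $n\ge4k-3$ distinct points, so it vanishes identically. Since $\lambda$ is irrational, the two expressions share only the exponent zero. Hence $b_{il}=b_l$ does not depend on $i$.

The equations for $\vartheta=1$ now reduce to

$$
\sum_{l\text{ even}}b_l\,P_l\big(\sigma(m_j-m_1)\big)=0,\qquad j=2,\dots,n.
$$

For $k=1$ the sum is empty. For $k\ge2$, it is a polynomial of degree at most $k-1$ with $n-1\ge k$ distinct roots. All $b_l$ with $l$ even therefore vanish, and $b\in\mathcal N$.

**The target is determined up to a constant.** Decompose the array in (22) orthogonally as $b=b^0+b^\perp$, with $b^0\in\mathcal N$. Both parts are $O(h)$. Since $\ker L_0=\mathcal N$, for small $h$ we have

$$
c\,\|b^\perp\|\le\|L_\kappa b^\perp\|=\|L_\kappa b\|=O(h^{k+1}).
$$

Apply (22) to $\phi(r)=e^{sr}$, and put $\omega=\sum_lb^0_ls^l=O(h)$. This gives

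$$
\mathbb E^\pm X_i^s=(1\pm\omega)\,\mathbb Ee^{sR_i}+O(h^{k+1}).
$$

Consequently,

$$
f_i^+-f_i^-=\beta\log\frac{1+\omega}{1-\omega}+O(h^{k+1}),
$$

and the first term does not depend on $i$. By Lemma A.3(i), outputting the target of any consistent environment gives regret $O(h^{2k+2})$. Since $k\ge n/4$, this proves (13). ∎
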